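# The convergence region of an inertial Ishikawa method for a single nonexpansive mapping is not semialgebraic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Ishikawa method of Padcharoen and Kitkuan with constant parameters $\theta,\tau,\gamma,\delta,\lambda$ and one nonexpansive mapping of a Hilbert space. In the regime $\tau\gamma\to0$, $1-\lambda=O(\tau\gamma)$, we determine to first order the boundary of the set of parameters that guarantee weak convergence. Beyond this boundary we construct strict contractions of Euclidean spaces on which the method cycles. Such cycles occur even at parameters that guarantee convergence for all affine nonexpansive mappings with a fixed point. For $\gamma=\delta=\lambda=1$ and $\tau\to0$, the critical inertia is $4/(\pi^2-4)$. We deduce that every sufficient condition given by finitely many polynomial inequalities in the five parameters misses an open set of convergent parameters.

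*2020 Mathematics Subject Classification.* 47H09, 47J26, 14P10.

*Key words and phrases.* Nonexpansive mapping, Ishikawa iteration, inertia, periodic orbit, semialgebraic set.

## 1. Introduction

Many problems in image restoration ask for a minimizer of $f+g$, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. For a fixed step $r\in(0,2/L)$, the minimizers are the fixed points of the nonexpansive mapping $T=\operatorname{prox}_{rg}(I-r\nabla f)$. Inertia is often added to speed up the search for such a point, and one then needs to know which parameters are safe.

Cortild and Peypouquet [3] treated a general inertial iteration with one evaluation of $T$ per step. For constant parameters their convergence condition is one polynomial inequality, and their numerical tests on plane rotations indicate that it is tight. For the special case

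$$x_{n+1}=(1-\delta)x_n+\delta T\big(x_n+\varphi(x_n-x_{n-1})\big),\tag{1.1}$$

the condition is $\delta<1/(1+\varphi)$.

Verma and Shukla [15] used two evaluations per step. Padcharoen and Kitkuan [11] then proposed a two-evaluation method which, for one mapping and constant parameters, reads

$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\\ z_n=(1-\tau)x_n+\tau\big((1-\gamma)w_n+\gamma Tw_n\big),\\ x_{n+1}=(1-\delta)x_n+\delta\big((1-\lambda)z_n+\lambda Tz_n\big),\quad n\ge1.\end{cases}\tag{1.2}$$

They proved weak convergence for $\theta\in[0,1]$, $\tau,\delta\in(0,1/2)$ and $\gamma,\lambda\in(0,1)$. Their experiments use $\tau=\delta=0.91$. It is therefore natural to ask how far the conditions can be relaxed, and whether linear mappings reveal the limit.

For gradient methods, nonlinear obstructions are well known. The heavy-ball method can cycle at parameters that work for all quadratics [9, 6], and Pasechnyuk-Vilensky and Takáč [12] characterized its linear convergence by a feasibility problem over measures. Pokutta and Stellato [13] found the exact asymptotic rate of Nesterov's method and showed that it need not be expressible by radicals. In a different setting, Kozyakin [8] proved that the stability region of switched linear systems is not semialgebraic. These results do not cover (1.2).

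In this paper we show that no condition of the form used in [3] and [11] can be optimal for (1.2), because its convergence region is not semialgebraic (Theorem 3.2). The proof rests on the fact that (1.2) reduces to (1.1), with $\varphi=\tau\theta$, when $\gamma=0$ and $\lambda=1$. We compute the exact first-order correction to the bound $\delta<1/(1+\varphi)$ as $\tau\gamma\to0$ with $1-\lambda=O(\tau\gamma)$ (Theorem 3.1). The correction is rational for affine mappings, but it can be transcendental for general ones.

The convergence proof uses multipliers of Zames–Falb type [16], which were extended to repeated nonlinearities in [4], and the continuation argument of Megretski and Rantzer [10]. The use of several roots of unity to build cycles follows [6, 12]. Our contribution is an explicit optimal multiplier, together with cycles that match it.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities.

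**Lemma 2.1** (Opial's lemma and demiclosedness; see [1]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $Fix(T)\ne\emptyset$. If $u_n-Tu_n\to0$ and $\lim\|u_n-v\|$ exists for each $v\in Fix(T)$, then $\{u_n\}$ converges weakly to a fixed point.*

**Lemma 2.2** [7]. *A nonexpansive mapping from a subset of $\mathbb R^N$ into $\mathbb R^N$ has a nonexpansive extension to $\mathbb R^N$.*

**Lemma 2.3** [2, Chapter 2]. *A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic set with empty interior is nowhere dense. A function on an interval with a semialgebraic graph satisfies a nontrivial polynomial equation.*

**Definition 2.1.** Let $\mathcal C$ be the set of $\sigma=(\theta,\tau,\gamma,\delta,\lambda)\in(0,1]^5$ for which (1.2) converges weakly to a fixed point for every $\mathcal H$, every nonexpansive $T:\mathcal H\to\mathcal H$ with $Fix(T)\neq\emptyset$, and all $x_0,x_1$. Define $\mathcal C_{\rm aff}$ in the same way, using only affine $T$.

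To each $\sigma$ we attach the numbers

$$\varphi=\tau\theta,\quad \alpha=\tau\gamma,\quad \nu=\varphi(1+\varphi),\quad \kappa=\frac1\alpha\Big(\frac{1-\delta}{\delta^2}-\nu\Big),\quad \ell=\frac{1-\lambda}{\alpha}.$$

**Definition 2.2.** A sequence $\{\sigma_i\}$ in $(0,1]^5$ has *limit data* $(\theta,\varphi,\kappa,\ell)\in\mathbb R^4$ if $\alpha_i\to0$ and $(\theta_i,\varphi_i,\kappa_i,\ell_i)\to(\theta,\varphi,\kappa,\ell)$.

In this case $0\le\varphi\le\theta\le1$, $\ell\ge0$, $\lambda_i\to1$ and $\delta_i\to1/(1+\varphi)$. Thus $\kappa$ measures, on the scale $\alpha$, how far $\delta$ lies below the bound for (1.1). For limit data we put

$$k=1+2(\theta-\varphi)+\kappa+\ell,\qquad m=\varphi(1+\theta)+\ell\nu .\tag{2.3}$$

Let $\zeta$ range over the unit circle, and let $q_j$ denote the $j$-th Fourier coefficient of a function $q(\zeta)$. A bounded $q$ with $q(\bar\zeta)=\overline{q(\zeta)}$ acts on $\ell^2(\mathbb Z;\mathcal H)$ as a Fourier multiplier, with the convention $(\zeta x)_n=x_{n+1}$. Set

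$$s=|1-\zeta|^2,\quad W=1+\theta(1-\bar\zeta),\quad V=1+\varphi(1-\bar\zeta),\quad Z=1+\frac{\zeta-1}{\delta}.$$

Then $|W|\ge1$, $|V|^2=1+\nu s\le 9$ and $|Z|^2-|V|^2=\alpha\kappa s$. With $a_n=w_n-Tw_n$ and $b_n=z_n-Tz_n$, the method (1.2) becomes

$$w=Wx,\qquad z=Vx-\alpha a,\qquad Zx=z-\lambda b.\tag{2.4}$$

At limit data we have $Z=\zeta V$, and we write

$$R=\frac WV,\qquad h=\frac{s(k+ms)}{|V|^2}.$$

**Lemma 2.4.** *Fix $\zeta$. If vectors of a complex Hilbert space satisfy $z=Vx-\alpha a$ and $Zx=z-\lambda b$, then*

$$\frac\lambda\alpha\big(\|z\|^2-\|z-b\|^2\big)=-2\operatorname{Re}\langle Vx,a\rangle-\kappa s\|x\|^2-\lambda\ell\|b\|^2+\alpha\|a\|^2.\tag{2.5}$$

*At limit data, with $y=Vx$, $b=(1-\zeta)y$ and $a=(1-\zeta)Ry-Y$, the right side equals*

$$2\operatorname{Re}\langle y,Y\rangle-h\|y\|^2.\tag{2.6}$$

*Proof.* We have $\lambda(\|z\|^2-\|z-b\|^2)=\|z\|^2-\|Zx\|^2-\lambda(1-\lambda)\|b\|^2$. Expanding $\|z\|^2=\|Vx-\alpha a\|^2$ gives (2.5). Formula (2.6) follows from (2.3) and the identity

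$$2\operatorname{Re}\big((1-\zeta)W\bar V\big)=s\big(1+2(\theta-\varphi)+\varphi(1+\theta)s\big).\qquad\square$$

## 3. Main results

For given limit data and $u,v\ge0$, define

$$J(u,v)=\frac{2(1+\varphi)(1+2\varphi)}{\pi}\int_0^1\frac{\sqrt{u+4v(1-t^2)}}{1+4\nu(1-t^2)}\,dt .$$

This function is continuous, strictly increasing and unbounded in $u$, and $J(0,v)=\sqrt v$. Let

$$k_*=\min\{u\ge0:\ J(u,m)^2\ge(\theta-\varphi)(1+2\varphi)\}.\tag{3.7}$$

Since $(\theta-\varphi)(1+2\varphi)-m=(1+\varphi)(\theta-(2+\ell)\varphi)$, we have

$$k_*>0\iff\theta>(2+\ell)\varphi.\tag{3.8}$$

**Theorem 3.1.** *Let $\{\sigma_i\}$ have limit data $(\theta,\varphi,\kappa,\ell)$. The following statements hold for all large $i$.*

(i) *If $k>k_*$, then $\sigma_i\in\mathcal C$.*

(ii) *If $k<k_*$, then $\sigma_i\notin\mathcal C$. In fact, (1.2) has a nonconstant periodic orbit for a strict contraction of some $\mathbb R^N$.*

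(iii) *If $k>0$, then $\sigma_i\in\mathcal C_{\rm aff}$. If $k<0$, then $\sigma_i\notin\mathcal C_{\rm aff}$.*

*Proof.* **Step 1: the multipliers.** In this step all quantities refer to the limit data. Put $m_*=m$ if $k_*>0$, and $m_*=(\theta-\varphi)(1+2\varphi)$ otherwise. In both cases $m_*\le m$ and $J(k_*,m_*)^2=(\theta-\varphi)(1+2\varphi)$. Write

$$\psi=\sqrt{s(k_*+m_*s)}=2g_0-\sum_{j\ge1}g_j(\zeta^j+\bar\zeta^j),\qquad G=g_0-\sum_{j\ge1}g_j\zeta^j,$$

so that $G+\bar G=\psi$. We first show that

$$g_1\ge g_2\ge\dots\ge0,\qquad g_j=O(j^{-2}),\qquad \sum_{j\ge1}g_j=g_0.\tag{3.9}$$

If $k_*=0$, then $G=\sqrt{m_*}(1-\zeta)$ and this is clear. Otherwise we use the Stieltjes representation

$$\psi=\sqrt m\,s+\frac1\pi\int_0^{k_*/m}\sqrt{k_*/t-m}\;\frac{s}{s+t}\,dt,$$

where the upper limit is $\infty$ if $m=0$. For $t=(1-v)^2/v$ with $0<v<1$, the $j$-th coefficient of $s/(s+t)$ is $-\frac{1-v}{1+v}v^j$ when $j\ge1$. This proves the first assertion of (3.9). The second holds because $\omega\mapsto\psi(e^{i\omega})$ is smooth on $[0,2\pi]$ and vanishes at both ends. The third says that $\psi(1)=0$.

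Define

$$P=\frac{G^2}{|V|^2},\qquad p=R+\bar\zeta P .$$

By (3.9), $|G|\le\sum_{j\ge1} g_j(2j|1-\zeta|)^{1/2}=O(|1-\zeta|^{1/2})$. Hence $P$ and $1-p$ are $O(|1-\zeta|)$. The Fourier coefficients of $|P|=|G|^2/|V|^2$ and of $p$ are summable. We claim that

$$|P|_j\le0\quad(j\ne0),\qquad p_j\ge0\quad(j\ge0),\qquad p_j=0\quad(j<0).\tag{3.10}$$

Let $\rho=\varphi/(1+\varphi)\le1/2$. The Poisson kernel at $\rho$ is $(1+2\varphi)/|V|^2=\sum_j\rho^{|j|}\zeta^j$. Poisson's formula and the substitution $t=\cos(\omega/2)$ give

$$(1+\varphi)G(\rho)=J(k_*,m_*).\tag{3.11}$$

Since $G(\rho)\ge(1-\rho)g_0$, it follows that

$$g_0^2\le(\theta-\varphi)(1+2\varphi)\le\theta(1+\varphi)\le\tfrac12(1+\theta)(1+\varphi).\tag{3.12}$$

Moreover,

$$m_*\ge2\rho g_0^2.\tag{3.13}$$

Indeed, if $k_*>0$ this follows from (3.12) and $m\ge\varphi(1+\theta)$, while if $k_*=0$ we have $m_*=g_0^2$.

Let $c_j$ be the coefficients of $|G|^2$. Then $c_0\ge g_0^2$, and (3.9) gives

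$$c_{-j}=c_j=-g_0g_j+\sum_{l\ge1}g_lg_{l+j}\le0\qquad(j\ge1).$$

Comparing coefficients in $G^2+\bar G^2+2|G|^2=k_*s+m_*s^2$, we obtain

$$c_0=k_*+3m_*-g_0^2,\qquad -2c_1=k_*+4m_*-2g_0g_1,$$

and also $(G^2)_2\ge m_*$ and $(G^2)_j\ge0$ for $j\ge3$. By (3.13),

$$-2(c_1+\rho c_0)=(1-2\rho)c_0+g_0^2+m_*-2g_0g_1\ge2g_0(g_0-g_1)\ge0 .$$

Therefore, for $j\ge1$,

$$(1+2\varphi)|P|_j=\sum_lc_l\rho^{|j-l|}\le\rho^{j-1}(\rho c_0+c_1)\le0.$$

Since $|P|$ is even, this proves the first part of (3.10).

For the rest, let $K=G^2/(1-\rho\zeta)$. By (3.11), $K(\rho)=\theta-\varphi$. We also have

$$R=\frac{1+\theta}{1+\varphi}-\frac{\theta-\varphi}{(1+\varphi)^2(\zeta-\rho)},\qquad \zeta|V|^2=(1+\varphi)^2(\zeta-\rho)(1-\rho\zeta).$$

Hence

$$p=\frac{1+\theta}{1+\varphi}+\frac{K(\zeta)-K(\rho)}{(1+\varphi)^2(\zeta-\rho)}=\frac{1+\theta}{1+\varphi}+\frac1{(1+\varphi)^2}\sum_{j\ge0}\zeta^j\sum_{l>j}K_l\rho^{l-j-1}.$$

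Now $K_1=\rho g_0^2-2g_0g_1\ge-2g_0^2$ and $K_l=\rho K_{l-1}+(G^2)_l$. By (3.13) and induction, $K_l\ge0$ for $l\ge2$. Thus $p_j\ge0$ for $j\ge1$, and $p_0\ge0$ by (3.12). This proves (3.10).

**Step 2: an energy estimate.** Suppose that $k>k_*$. Let $T$ be nonexpansive with a fixed point, which we translate to $0$, and let $t\in[0,1]$. For an arbitrary $x\in\ell^2(\mathbb Z;\mathcal H)$ and the parameters $\sigma_i$, define

$$d=(1-\bar\zeta)x,\quad w=Wx,\quad a=w-tTw,\quad z=Vx-\alpha a,\quad b=z-tTz,$$

where $T$ acts termwise and the index $i$ is suppressed. The error in (2.4) is

$$e=e^t(x)=Zx-z+\lambda b .$$

We show that for each large $i$ there is a constant $C$, independent of $x$ and $t$, such that

$$\|d\|^2+\|a\|^2+(1-t^2)\|x\|^2\le C\big(\|e\|^2+|\langle x,e\rangle|\big).\tag{3.14}$$

For a real even multiplier $q$, put $D_q=\langle qz,z\rangle-\langle q(z-b),z-b\rangle$. With $p$ and $P$ from Step 1 and a small $\eta>0$, consider

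$$\begin{aligned}E={}&\Big[\|w-pz\|^2-\|w-a-p(z-b)\|^2+D_{1-|p|^2}\Big]+\frac\lambda\alpha D_{|P|}\\&+\eta\Big[\frac\lambda\alpha D_1+\|w\|^2-\|w-a\|^2\Big].\end{aligned}$$

Since $\sum p_j=1$, the first bracket equals

$$\sum_jp_j\big(\|w-\zeta^jz\|^2-t^2\|Tw-\zeta^jTz\|^2\big)\ge0 .$$

Since $P(1)=0$, (3.10) also gives

$$D_{|P|}=-\sum_{j\ge1}|P|_j\big(\|z-\zeta^jz\|^2-t^2\|Tz-\zeta^jTz\|^2\big)\ge0 .$$

Finally, $D_1\ge0$ and $\|w\|\ge\|x\|$. Therefore

$$E\ge\eta(1-t^2)\|x\|^2.\tag{3.15}$$

Let $E^\circ$ be the expression $E$ with $b$ replaced by

$$b^\circ=b-e/\lambda=\big((\varphi-\zeta/\delta)d-\alpha a\big)/\lambda.$$

Then (2.5) applies at each frequency. The expression $E^\circ$ is a quadratic form in $(d,a)$ whose coefficients are bounded functions of $\zeta$ that converge uniformly as $i\to\infty$. To see this, note three facts.

- We have $w-pz=\big(\frac{1-p}{1-\bar\zeta}+\theta-\varphi p\big)d+\alpha pa$.
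- For $q=|P|$ and $q=1-|p|^2$, the function $q/(1-\bar\zeta)$ is bounded. So (2.5) expresses $\frac\lambda\alpha D_q$ as a form of the stated kind. In particular, the form $D_{1-|p|^2}$ tends to zero.
- The last bracket equals $2(\theta-\varphi)\langle d,a\rangle-(1-\alpha)\|a\|^2-\kappa\|d\|^2-\lambda\ell\|b^\circ\|^2$.

To compute the limiting form, use the limit data and put $y=Vx$ and $Y=(1-\zeta)Ry-a$. Then $z=y$, $z-b^\circ=\zeta y$, $w=Ry$ and $w-a=\zeta Ry+Y$. By (2.6), the limit is $E_1+\eta E_2$, where

$$\begin{aligned}E_1&=2\langle(P+|P|)y,Y\rangle-\|Y\|^2-\langle|P|hy,y\rangle,\\E_2&=2\langle(1-\zeta R)y,Y\rangle-\|Y\|^2-\langle hy,y\rangle .\end{aligned}$$

Let $h_*=\psi^2/|V|^2$ and $v=(P+|P|)y$. Since $P+|P|=G\psi/|V|^2$, we have $\|v\|^2=\langle|P|h_*y,y\rangle$. Since $k>k_*$ and $m\ge m_*$, there is $\varepsilon\in(0,1/2]$ with $h\ge(1+2\varepsilon)h_*$. Hence

$$E_1\le-\|Y-v\|^2-2\varepsilon\|v\|^2\le-\varepsilon\|Y\|^2 .$$

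Also $E_2\le C\|d\|\|Y\|-k\|d\|^2$, with $k>0$, and $a=-\zeta Wd-Y$. Fix $\eta$ small enough that $E_1+\eta E_2\le-2c(\|d\|^2+\|a\|^2)$ for some $c>0$. For all large $i$ we then have

$$E^\circ\le-c(\|d\|^2+\|a\|^2).\tag{3.16}$$

Fix such an $i$. Each multiplier $q$ occurring in a term $D_q$ satisfies $\|qz-q(1)x\|\le C(\|d\|+\|a\|)$. Thus

$$E-E^\circ\le C\|e\|(\|d\|+\|a\|+\|e\|)+C|\langle x,e\rangle|.$$

Together with (3.15), (3.16) and Young's inequality, this proves (3.14).

If $T$ is affine, then (3.14) holds whenever $k>0$. In that case take $P=0$ and $p=R$, and omit $D_{1-|p|^2}$ from $E$. After translation $T$ is linear and commutes with $p$, so the first bracket is still nonnegative. Now $E_1=-\|Y\|^2$, and the remaining argument is unchanged.

**Step 3: convergence.** Fix $i$ so large that (3.14) holds, $\lambda>2/3$ and $\delta\varphi<1$. Call $t$ *good* if every sequence $x$ with $x_n=0$ for $n<0$ and $e^t(x)\in\ell^2$ belongs to $\ell^2$.

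For $t=0$ we have $x_{n+1}=(1-\delta)x_n+\delta(1-\lambda)z_n+\delta e_n$ and $\|z_n\|\le2\|x_n\|+\|x_{n-1}\|$. Since $1-\delta+3\delta(1-\lambda)<1$, the value $0$ is good.

Fix $t_0<1$. By (3.14), $\|x\|\le C_1\|e^t(x)\|$ for $x\in\ell^2$ and $t\le t_0$. Let $t\le t_0$ be good, and let $x$ vanish for $n<0$ and satisfy $e^{t'}(x)\in\ell^2$, where $t'\in[0,1]$. Keep $x_n$ for $n\le M$, and continue the sequence by the exact recursion for $tT$. The new sequence has finitely supported error, so it belongs to $\ell^2$. Consequently,

$$\|x\mathbf 1_{n\le M}\|\le C_1\|e^t(x)\mathbf 1_{n<M}\|\le C_1\|e^{t'}(x)\|+C_1C_2|t-t'|\,\|x\mathbf 1_{n\le M}\|.$$

Here $C_2$ depends only on the parameters, because $T$ is nonexpansive and $T0=0$. Letting $M\to\infty$ shows that $t'$ is good if $C_1C_2|t-t'|\le1/2$. Hence every $t<1$ is good.

Now take the orbit of (1.2) for $tT$, $t<1$, starting from $x_0,x_1$, and extend it by zero to $n<0$. Its error is supported on $\{-1,0\}$ and is bounded independently of $t$. By (3.14), $\|d\|^2+\|a\|^2$ is bounded independently of $t$. Each iterate depends continuously on $t$. Letting $t\to1$ and using

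$$d_{n+1}=\delta\varphi d_n-\delta(\alpha a_n+\lambda b_n),$$

we find that the orbit for $T$ satisfies $\sum_n(\|d_n\|^2+\|a_n\|^2+\|b_n\|^2)<\infty$.

Put $u_n=x_n+\frac{\delta\varphi}{1-\delta\varphi}d_n$, so that

$$u_{n+1}=u_n-\frac{\delta}{1-\delta\varphi}(\alpha a_n+\lambda b_n).$$

For $v\in Fix(T)$ we have $\langle a_n,w_n-v\rangle\ge0$ and $\langle b_n,z_n-v\rangle\ge0$. The vectors $u_n-w_n$ and $u_n-z_n$ are fixed linear combinations of $d_n$ and $a_n$. Hence

$$\|u_{n+1}-v\|^2\le\|u_n-v\|^2+C(\|d_n\|^2+\|a_n\|^2+\|b_n\|^2),$$

so $\lim\|u_n-v\|$ exists. Also $u_n-Tu_n\to0$ and $u_n-x_n\to0$. Lemma 2.1 now proves (i) and the first assertion of (iii).

**Step 4: periodic orbits.** Suppose that $0\le k<k_*$, so that $m_*=m$. We construct $T$ as a linear contraction composed with a nonexpansive mapping $\Phi$ that fixes the points $z_n$ and moves the points $w_n$. Unindexed quantities again refer to the limit data.

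Fix $t\in(0,1)$ with $t(k_*+ms)\ge k+ms$ for $0\le s\le4$. For $\varepsilon\in(0,1)$, define

$$F=\frac1{G+\varepsilon},\qquad r=\frac{\sqrt{\psi+2\varepsilon}}{|V|},\qquad y=-\frac{\zeta F}{r},\qquad w=Ry .$$

By (3.9), $F$ is a power series with summable nonnegative coefficients. They are at most $1/g_0$, because $F_0=1/(g_0+\varepsilon)$ and $(g_0+\varepsilon)F_j=\sum_{l=1}^jg_lF_{j-l}$. The function $Q=2r\operatorname{Re}w-r^2$ satisfies

$$Q=-2\operatorname{Re}\Big(\zeta FR+\frac{G+\varepsilon}{|V|^2}\Big)=-2\operatorname{Re}(\zeta Fp)-2\varepsilon\operatorname{Re}\frac{F(2G+\varepsilon)}{|V|^2}.$$

By (3.10), the coefficients of $\zeta Fp$ are nonnegative and vanish for $j\le0$. The coefficients of the last term are $O(\varepsilon)$ uniformly in $j$, since those of $F$ are uniformly bounded and those of $(2G+\varepsilon)/|V|^2$ have uniformly bounded absolute sum. Thus $|Q_0|\le C\varepsilon$ and $Q_j\le C\varepsilon$ for all $j$, with $C$ independent of $\varepsilon$.

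Choose $N\ge2$ with $\sum_{|j|\ge N/2}|Q_j|\le\varepsilon$, and let $\mathsf M$ denote the mean over the $N$-th roots of unity. Then

$$\mathsf M(Q)\ge-(C+1)\varepsilon,\qquad \mathsf M(\zeta^jQ)\le(C+1)\varepsilon\quad\text{for all }j.\tag{3.17}$$

Let $\mathcal H\cong\mathbb R^N$ be the space of functions $u$ on these roots with $u(\bar\zeta)=\overline{u(\zeta)}$, normed by $\|u\|^2=\mathsf M(|u|^2)$. In this space,

$$\|w-\zeta^jy\|^2-\|w-tr-\zeta^jy\|^2=t\mathsf M(Q)+t(1-t)\mathsf M(r^2)+2t\mathsf M(\zeta^{j+1}F)\tag{3.18}$$

and

$$\|(1-\zeta^j)w\|^2-\|(1-\zeta^j)(w-tr)\|^2=\mathsf M\big(|1-\zeta^j|^2(tQ+t(1-t)r^2)\big).\tag{3.19}$$

We have $\mathsf M(\zeta^{j+1}F)\ge0$ and $r^2\ge\sqrt{k_*}\,s/18$. Also $\mathsf M(s)=2$, and $\mathsf M(|1-\zeta^j|^2s)\ge4$ if $N\nmid j$. By (3.17), we can fix $\varepsilon$ so small that (3.18) is positive for all $j$ and (3.19) is positive whenever $N\nmid j$. We fix the corresponding $N$ as well.

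Put $x=y/V$ and $w^i=W_ix$. At each root $\zeta$, consider the following equations in an unknown $\mu\in\mathbb C$:

$$a^i=w^i-\mu(w^i-tr),\qquad z^i=V_ix-\alpha_ia^i,\qquad (1-\lambda_i+\lambda_i\mu)z^i=Z_ix.\tag{3.20}$$

The last equation has degree at most two in $\mu$. Its coefficients converge to those of $(\mu-\zeta)y=0$, and $y\ne0$. By Rouché's theorem, for large $i$ it has exactly one root $\mu_i(\zeta)$ with $|\mu_i-\zeta|<1$, and $\mu_i\to\zeta$. Uniqueness gives $\mu_i(\bar\zeta)=\overline{\mu_i(\zeta)}$. Moreover,

$$w^i\to w,\qquad z^i\to y,\qquad a^i\to(1-\zeta)Ry-Y,$$

where $Y=-t\zeta r=tr^2(G+\varepsilon)y$. Lemma 2.4, with $b=(1-\mu_i)z^i$, yields

$$\frac{\lambda_i}{\alpha_i}(1-|\mu_i|^2)|z^i|^2\longrightarrow2\operatorname{Re}(\bar yY)-h|y|^2=\frac{t(\psi+2\varepsilon)^2-s(k+ms)}{|V|^2}|y|^2>0.\tag{3.21}$$

Hence, for large $i$, $|\mu_i|<1$ at all $N$ roots.

The finitely many strict inequalities given by (3.18) and (3.19) persist when $w,y$ are replaced by $w^i,z^i$. Multiplication by $\zeta$ is an isometry of $\mathcal H$. Therefore

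$$\Phi(\zeta^nw^i)=\zeta^n(w^i-tr),\qquad \Phi(\zeta^nz^i)=\zeta^nz^i\qquad(n\in\mathbb Z)$$

defines a nonexpansive mapping on a finite set. Extend it to $\mathcal H$ by Lemma 2.2, and put $Tu=\mu_i\Phi(u)$. This is a strict contraction. By (3.20), $x_n=\zeta^nx$ solves (1.2), and this sequence is periodic and nonconstant.

Finally, suppose that $k<0$. Choose a root of unity $\zeta\ne1$ with $h(\zeta)<0$, and solve (3.20) at this root with $y=1$ and $r=0$. The limit in (3.21) is now $-h(\zeta)>0$. So $Tu=\mu_iu$ is a linear strict contraction of $\mathbb C\cong\mathbb R^2$ for which (1.2) has the orbit $\zeta^nx$. This completes the proofs of (ii) and (iii). $\square$

Theorem 3.1 applies to every sequence with the given limit data. Each of its conclusions therefore holds for all $\sigma$ whose coordinates $(\theta,\varphi,\kappa,\ell,\alpha)$ lie in some ball around the corresponding point with $\alpha=0$. We use this to obtain statements about the whole region $\mathcal C$.

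**Theorem 3.2.** (i) *For every $\theta\in(0,1)$ and $\tau\in(0,1/2)$, there are $\gamma,\delta,\lambda\in(0,1)$ such that $(\theta,\tau,\gamma,\delta,\lambda)$ is an interior point of $\mathcal C_{\rm aff}\setminus\mathcal C$.*

(ii) *If $\mathcal A\subset(0,1)^5$ is semialgebraic, then the symmetric difference of $\mathcal A$ and $\mathcal C\cap(0,1)^5$ has nonempty interior. In particular, $\mathcal C$ is not semialgebraic.*

*Proof.* All data with $0<\varphi<\theta<1$, $\kappa\in\mathbb R$ and $\ell>0$ are limit data of a sequence in $(0,1)^5$. Indeed, take $\tau=\varphi/\theta$, let $\gamma\to0$, put $\lambda=1-\ell\alpha$, and solve $(1-\delta)/\delta^2=\nu+\kappa\alpha$.

For (i), choose $\ell>0$ with $\tau<1/(2+\ell)$. Then $k_*>0$ by (3.8), and $k_*$ does not depend on $\kappa$. Choose $\kappa$ with $0<k<k_*$ and apply Theorem 3.1.

For (ii), suppose that the symmetric difference has empty interior. Let $\mathcal O$ be the interior of $(0,1)^5\setminus\mathcal A$, and let $\mathcal D$ be the set of limit data of sequences in $\mathcal O$. By Lemma 2.3, $\mathcal D$ is semialgebraic.

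Take data as in the first paragraph. Let $U$ be the set of $\sigma\in(0,1)^5$ whose coordinates lie in a small open ball around $(\theta,\varphi,\kappa,\ell,0)$. This set is nonempty, open and semialgebraic.

- If $k>k_*$, then $U\subset\mathcal C$. The open set $U\cap\mathcal O$ lies in the symmetric difference and must be empty. So the data are not in $\mathcal D$.
- If $k<k_*$, then $U\cap\mathcal C=\emptyset$. Thus $U\cap\mathcal A$ has empty interior and is nowhere dense. So $U$ meets $\mathcal O$ however small the ball is, and the data are in $\mathcal D$.

Now restrict attention to

$$\theta=\frac34,\qquad \kappa=\frac{1+\theta}{1+\varphi}-1-2(\theta-\varphi).$$

Then $k=\frac{1+\theta}{1+\varphi}+\ell>0$ and $m=\nu k$. Direct integration gives

$$J(k,m)=\frac{(1+\varphi)(1+2\varphi)}{\pi}\sqrt{k/\nu}\,\arctan(2\sqrt\nu).$$

By (3.7), $k-k_*$ has the sign of $\ell-\ell_*(\varphi)$, where

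$$\ell_*(\varphi)=\frac{\pi^2\varphi(\theta-\varphi)}{(1+\varphi)(1+2\varphi)\arctan^2(2\sqrt\nu)}-\frac{1+\theta}{1+\varphi}.$$

As $\varphi\to0$, this tends to $3\pi^2/16-7/4>0$. Hence, for small $\varphi>0$,

$$\ell_*(\varphi)=\sup\{\ell>0:(\theta,\varphi,\kappa,\ell)\in\mathcal D\}.$$

By Lemma 2.3, $\ell_*$ is semialgebraic on an interval, and then so is $\arctan$. This is impossible: the analytic continuation of $\arctan$ has infinitely many branches, so it satisfies no nontrivial polynomial equation. $\square$

**Remark 3.1.** A Lyapunov search by a semidefinite program of fixed size, as in [14], certifies a semialgebraic set of parameters whenever its data are rational in the parameters. A search for cycles of bounded length, as in [5], excludes a semialgebraic set. By Theorem 3.2(ii), for (1.2) on the class of nonexpansive mappings, the first kind of search always misses an open set of convergent parameters, and the second always misses an open set of divergent ones.

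## 4. Examples

**Example 4.1.** Fix $\theta,\gamma\in(0,1]$, and let $\tau\to0$ with $(1-\delta\lambda)/\tau\to\beta<\infty$. Every subsequence has a further subsequence with limit data, and all such data satisfy

$$\varphi=m=0,\qquad k=1+2\theta+\frac{\beta-\theta}{\gamma},\qquad k_*=\frac{\pi^2\theta}{4}.$$

By Theorem 3.1, for small $\tau$ convergence is guaranteed when $\beta$ lies above the threshold in Table 1, and it fails for some mapping of the class when $\beta$ lies below.

TABLE 1. Thresholds for $\beta$ as $\tau\to0$

| Class of mappings | Threshold |
|---|---|
| Affine nonexpansive | $\theta-\gamma-2\gamma\theta$ |
| All nonexpansive | $\theta-\gamma+(\pi^2/4-2)\gamma\theta$ |

In particular, take $\gamma=\delta=\lambda=1$, so that the method is

$$x_{n+1}=T\big((1-\tau)x_n+\tau T(x_n+\theta(x_n-x_{n-1}))\big).$$

For each $\theta\in(0,1]$ and all sufficiently small $\tau$, it converges weakly for every affine nonexpansive mapping with a fixed point. The same holds for general nonexpansive mappings if

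$$\theta<\frac4{\pi^2-4}=0.681\ldots$$

If $\theta$ exceeds this number, then for every sufficiently small $\tau$ the method cycles on some strict contraction.

**Example 4.2.** Part of the gap in Table 1 already appears in convex minimization. Let $g=0$, and let $f$ be the Huber function on $\mathbb R$, with $f'(u)=\max\{-1,\min\{u,1\}\}$. Put $T=I-rf'$ with $0<r<2$, and

$$\xi=\frac{r\delta(\alpha+\lambda)}{2(1+\delta\varphi)}.$$

If $(1+2\varphi)\xi-\alpha r\ge1$, then $x_n=(-1)^n\xi$ solves (1.2), with $a_n=b_n=(-1)^nr$. A suitable $r<2$ exists when

$$\delta(1+2\varphi)(\alpha+\lambda)>(1+2\alpha)(1+\delta\varphi).$$

In the setting of Example 4.1, this holds for small $\tau$ if $\beta<\theta-\gamma$. Hence, for $\theta-\gamma-2\gamma\theta<\beta<\theta-\gamma$ and small $\tau$, the forward-backward version of (1.2) cycles on the Huber function. At the same parameters it converges, with any constant step in $(0,2/L)$, on every convex quadratic that has a minimizer.

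## 5. Conclusion

For one nonexpansive mapping and constant parameters, the conditions of [11] cannot be sharpened to a necessary and sufficient finite list of polynomial inequalities, and affine mappings do not reveal the true limit. Both facts follow from the exact first-order threshold (3.7) in the regime $\tau\gamma\to0$, $1-\lambda=O(\tau\gamma)$. We have not determined the boundary of $\mathcal C$ outside this regime, nor the borderline case $k=k_*$. The contractions in Theorem 3.1 need not be forward-backward operators of convex problems, so the exact threshold for that smaller class also remains open.
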